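# Generalization of Backdoor Unlearning via Perceptron Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the generalization bound for neural networks under a shared backdoor trigger, Theorem 3 of Zeng et al. (2022). Existing arguments go through Maurey sparsification and Dudley's chaining bound, and ours needs neither. A perceptron with growing steps describes each layer by a short word. A change of variables then writes the ramp loss as a mixture of threshold losses, each controlled by a maximum over a finite set. The only results used without proof are Massart's finite-class inequality and McDiarmid's inequality. We obtain the theorem with its original constants, for the ramp loss, for unbounded inputs, and uniformly over triggers. It follows from a sharper bound, which also tends to zero as the clean sample grows.

## 1 Introduction

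A defender who removes a backdoor using a small clean sample needs the resulting robustness to carry over to new data. Zeng et al. (2022) formulate backdoor removal as a minimax problem over model weights and a single norm-bounded trigger. Their principal theoretical result, Theorem 3, bounds the test error of a deep network on triggered inputs by its empirical ramp risk plus a spectral complexity term.

When the trigger is zero, this is essentially the margin bound of Bartlett et al. (2017). Citing that bound would leave the difficulty untouched, so we prove the result from the beginning, using two observations. First, if a perceptron's $k$-th step has length of order $\sqrt{k}$, then its number of updates and its squared error are both bounded *linearly* in the norm of the target vector. Summing over neurons produces the $(2,1)$ norm. Second, the theorem only compares a ramp loss with a classification error. The gap between these losses absorbs the approximation error at every scale, so approximations at different scales never have to be linked.

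The complete proof is in Appendix A.

## 2 Related Work

**Norm-based Bounds.** Three lines of work are relevant. **1)** *Euclidean covers.* Bartlett et al. (2017) combine Maurey's lemma, an induction over layers, and Dudley's entropy integral. Zeng et al. (2022) adapt this argument by treating the trigger as extra first-layer parameters. This is the simplest earlier route to the full theorem that we know. We keep the layer induction and error allocation of the former, and the idea of absorbing the trigger from the latter. **2)** *Sup-norm covers.* Ledent et al. (2021) and Edelman et al. (2022) build on the linear covering bound of Zhang (2002). Their results depend on the largest input norm and also use chaining. **3)** *Other complexity measures.* The short proofs of Neyshabur et al. (2018) and Golowich et al. (2018) incur, respectively, a polynomial width factor and a product of Frobenius norms. Shamir (2026) obtains a width-free bound at a slower rate in the sample size. These results do not give the theorem considered here.

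**Mistake Bounds and Thresholds.** Our potential argument is in the style of Novikoff (1962), and counting perceptron transcripts to obtain a cover is due to Zhang (2002). Up to constants and logarithms, the statement of our Lemma 1 appears in Edelman et al. (2022), who cover each row at an accuracy tuned to its norm. Thresholding an approximation at half the margin goes back at least to Bartlett (1998). Lemma 4 is a two-function version of standard symmetrization (Bartlett & Mendelson, 2002). What we add is the step schedule in Lemma 1 and the weighted mixture of thresholds in Lemma 3.

## 3 Problem Formulation

**Network model.** Vector norms are Euclidean. Consider networks

$$\theta(x)=\sigma_L(A_L\,\sigma_{L-1}(\cdots\sigma_1(A_1x)\cdots))$$

with at least two output classes. Each $\sigma_l$ is a fixed $\varrho_l$-Lipschitz map with $\sigma_l(0)=0$. The matrix $A_l$ has $m_l\le W$ rows, one per neuron, where $W\ge2$ is the largest layer width. We write $\|A\|_\sigma$ for the spectral norm and $\|A\|_{2,1}$ for the sum of the row norms. (In their matrix covering step, Zeng et al. multiply on the right, so their columns are our rows.) Given positive constants, the class $\Theta$ is defined by

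$$\|A_l\|_\sigma\le s_l\quad(l\ge1),\qquad \|A_1\|_{2,1}\le a_0,\qquad \|A_l\|_{2,1}\le a_l\quad(l\ge2).$$

**Attack model.** The clean sample $S=((x_i,y_i))_{i=1}^n$ is drawn i.i.d. from an arbitrary distribution. The matrix $X$ has rows $x_i$, and $\|X\|_p$ is its entrywise norm, with $1\le p\le2$. One trigger $\delta$, with $\|\delta\|\le C_\delta$, is added to all inputs.

**Risks.** Fix $\gamma>0$. Let $\mathcal M(v,y)=v_y-\max_{j\ne y}v_j$ be the margin, and put $\phi(u)=\min\{1,\max\{0,u/\gamma\}\}$. The test error and the empirical ramp risk are

$$\operatorname{err}(\theta,\delta)=\Pr\Big[\arg\max_j\theta(x+\delta)_j\ne y\Big],\qquad \hat R_\gamma(\theta,\delta)=1-\frac1n\sum_{i=1}^n\phi\big(\mathcal M(\theta(x_i+\delta),y_i)\big).$$

The ramp risk is at most the fraction of sample points with margin at most $\gamma$, so our bounds also hold for that fraction.

**Complexity parameters.** Set

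$$P=\prod_{l=1}^Ls_l\varrho_l,\qquad K(a)=P\bigg(\Big(\frac a{s_1}\Big)^{2/3}+\sum_{l=2}^L\Big(\frac{a_l}{s_l}\Big)^{2/3}\bigg)^{3/2},\qquad \Lambda=P\min\Big\{1,\frac{a_0}{s_1}\Big\},$$

and abbreviate $K=K(a_0)$. Since $\|A_1\|_\sigma\le\|A_1\|_{2,1}$, every $\theta\in\Theta$ satisfies

$$\|\theta(x)\|\le\Lambda\|x\|,\qquad\text{where }\Lambda\le\min\{P,K\}.\tag{1}$$

Finally, let $q=2Wn+1$ and $\lambda=\ln(n)\sqrt{\ln q}$. For $n\ge2$ we have $\lambda\ge\ln(2)\sqrt{\ln9}>1$.

## 4 Algorithm

We want a short description of a matrix $A$ with $\|A\|_{2,1}\le a$ that is accurate to within $\epsilon$ on $n$ given unit vectors. The algorithm serves only as a counting device.

**A first attempt.** One could learn each row $w$ by a perceptron with a constant step $\eta$. The usual analysis allows $\|w\|^2/\eta^2$ updates and squared error $\min\{\|w\|^2,\eta^2\}\le\eta\|w\|$. Taking $\eta=\epsilon^2/a$ gives a bound of $a^4/\epsilon^4$ updates, which is too large. Tuning the step to each row repairs this, but the row norms must then be encoded as well.

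**Proposed algorithm.** We let the step grow with the number of updates the row has received. Large rows reach large steps automatically, and the step sizes can be recovered from the transcript.

> **Algorithm 1: Perceptron with growing steps**
>
> **Input:** a matrix $A$ and unit vectors $u_1,\dots,u_n$. **Parameter:** $\eta>0$.
>
> For each row $w$ of $A$:
> 1. Set $\hat w\leftarrow0$ and $k\leftarrow0$.
> 2. While some $u\in\{\pm u_1,\dots,\pm u_n\}$ has $\langle w-\hat w,u\rangle>\eta\sqrt{2k+1}$, set $\hat w\leftarrow\hat w+\eta\sqrt{2k+1}\,u$ and then $k\leftarrow k+1$.
>
> **Output:** the matrix $\hat A$ with rows $\hat w$.

## 5 Theoretical Analysis

**Generalization Bound for Neural Networks:** Our target is the following statement.

**Theorem 1** (Zeng et al., 2022, Theorem 3). *Let $a_1=a_0(1+m_1\sqrt n\,C_\delta)$ and $\xi\in(0,1)$. With probability at least $1-\xi$, all $\theta\in\Theta$ and all $\|\delta\|\le C_\delta$ satisfy*

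$$\operatorname{err}(\theta,\delta)\le\hat R_\gamma(\theta,\delta)+\frac8n+\frac{48\ln(n)\,(\|X\|_p+\sqrt n)\sqrt{\ln(2W(W+n))}}{\gamma n}\,K(a_1)+3\sqrt{\frac{\ln(1/\xi)}{2n}}.$$

**A Sharper Bound:** We derive Theorem 1 from the next result.

**Theorem 2.** *Let $n\ge2$ and $\xi\in(0,1)$. With probability at least $1-\xi$, all $\theta\in\Theta$ and all $\|\delta\|\le C_\delta$ satisfy*

$$\operatorname{err}(\theta,\delta)\le\hat R_\gamma(\theta,\delta)+\frac{17(\|X\|_2+\sqrt n\,C_\delta)}{\gamma n}\min\{\lambda K,\sqrt n\,\Lambda\}+3\sqrt{\frac{\ln(1/\xi)}{2n}}.$$

The two bounds behave differently for large samples. If $C_\delta>0$, then $a_1$ grows like $\sqrt n$, and the complexity term in Theorem 1 does not tend to zero. For a fixed class and $\|X\|_2=O(\sqrt n)$, the corresponding term in Theorem 2 is $O(n^{-1/2}\ln^{3/2}n)$. Both theorems are proved in Appendix A.

## 6 Evaluation

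We compare the proofs on two questions: (1) Simplicity: which tools are removed? (2) Strength: is anything lost?

### 6.1 Simplicity

| Task | Bartlett et al.; Zeng et al. | This paper |
|---|---|---|
| One layer | Rescale the data, place the output in a convex hull, apply Maurey's sampling lemma | Track one squared distance |
| All layers | Induction | Same |
| From finite sets to the loss | Chain approximations across scales, bound each link by Massart's inequality, pass to Dudley's integral | Change variables, apply Massart's inequality |
| Concentration | Symmetrization and McDiarmid's inequality | Same |

*Table 1: Ingredients of the two proofs.*

These savings do not depend on how the trigger is handled, and they apply already when $C_\delta=0$. The lists we construct are covers, so we do not claim a proof free of covering arguments.

### 6.2 Strength

No hypothesis is added to Theorem 1, and no term is enlarged. Chaining also bounds the ordinary Rademacher complexity of the ramp-loss class. We bypass that quantity, since the theorem does not need it.

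The proof also avoids a gap in the original. Step (IV) of Zeng et al. bounds the hidden activations on the triggered sample by $(\|X\|_p+\sqrt n)\prod_j\varrho_js_j$. This can fail for $C_\delta>1$: with $X=0$, an identity first layer, and $\delta=C_\delta e_1$, the norm is $\sqrt n\,C_\delta$. Our argument holds for every $C_\delta\ge0$.

## 7 Conclusion

The generalization bound for backdoor unlearning follows from counting perceptron updates and averaging over margin thresholds. The argument dispenses with sparsification and chaining. It also shows that the cost of a shared trigger vanishes as the clean sample grows.

## References

P. L. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Trans. Inf. Theory*, 44(2), 1998.

P. L. Bartlett, D. J. Foster, and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017. arXiv:1706.08498.

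P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 3, 2002.

B. L. Edelman, S. Goel, S. Kakade, and C. Zhang. Inductive biases and variable creation in self-attention mechanisms. *ICML*, 2022. arXiv:2110.10090.

N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

A. Ledent, W. Mustafa, Y. Lei, and M. Kloft. Norm-based generalisation bounds for multi-class convolutional neural networks. *AAAI*, 2021. arXiv:1905.12430.

P. Massart. Some applications of concentration inequalities to statistics. *Ann. Fac. Sci. Toulouse Math.*, 9(2), 2000.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

B. Neyshabur, S. Bhojanapalli, and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. *ICLR*, 2018. arXiv:1707.09564.

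A. B. J. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

Y. Zeng, S. Chen, W. Park, Z. M. Mao, M. Jin, and R. Jia. Adversarial unlearning of backdoors via implicit hypergradient. *ICLR*, 2022. arXiv:2110.03735.

T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2:527–550, 2002.

## A Appendix

### A.1 Proof of Theorem 2

Let $\varsigma=(\varsigma_1,\dots,\varsigma_n)$ be independent uniform signs. We use two standard inequalities.

- **Massart (2000).** If $V\subset\mathbb R^n$ is finite and its elements have norm at most $r$, then $\mathbb E\max_{v\in V}\langle\varsigma,v\rangle\le r\sqrt{2\ln|V|}$.
- **McDiarmid (1989).** Suppose a function $f$ of $n$ independent variables changes by at most $c$ when one variable is replaced. Then $f\le\mathbb Ef+c\sqrt{n\ln(1/\xi)/2}$ with probability at least $1-\xi$.

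We **(I)** describe one layer, **(II)** describe the thresholded margins of a network, **(III)** average over thresholds, and **(IV)** pass to the distribution and add the trigger. Steps (I)–(III) concern a fixed sample without a trigger, in any input dimension.

**Step (I): One Layer.**

**Lemma 1.** *Fix vectors $u_1,\dots,u_n$, an integer $m\le W$, and $a,\epsilon>0$. There is a list of at most $q^{3a^2/\epsilon^2}$ matrices with the following property. For every $m$-row matrix $A$ with $\|A\|_{2,1}\le a$, some $\hat A$ in the list satisfies $\|(A-\hat A)u_i\|\le\epsilon\|u_i\|$ for all $i$.*

*Proof.* Discard the zero $u_i$, normalize the others, and run Algorithm 1 with $\eta=\epsilon^2/(3a)$. An update of length $\tau$ lowers $\|w-\hat w\|^2$ by $2\tau\langle w-\hat w,u\rangle-\tau^2>\tau^2$. Since $1+3+\dots+(2k-1)=k^2$, after $k$ updates

$$0\le\|w-\hat w\|^2\le\|w\|^2-\eta^2k^2.$$

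The row therefore stops with $k\le\|w\|/\eta$. At that point, for every $i$,

$$\langle w-\hat w,u_i\rangle^2\le\min\{\|w\|^2,\ \eta^2(2k+1)\}\le3\eta\|w\|,$$

where we use the first entry if $\|w\|\le\eta$ and the second otherwise. Summing over rows gives $\|(A-\hat A)u_i\|^2\le3\eta a=\epsilon^2$, with at most $a/\eta=3a^2/\epsilon^2$ updates in total.

Record the row, sample index, and sign of each update, and pad with blanks. This gives a word of length $\lfloor3a^2/\epsilon^2\rfloor$ over at most $2Wn+1=q$ letters. The word determines $\hat A$, because each step size depends only on how often its row has appeared before. ∎

**Step (II): The Whole Network.** Write $M_i=\mathcal M(\theta(x_i),y_i)$, and note that $\mathcal M(\cdot,y)$ is $2$-Lipschitz.

**Lemma 2.** *For $0<t\le2\Lambda$ there is a set $B_t\subseteq\{0,1\}^n$ with $\ln|B_t|\le192K^2\ln(q)/t^2$ such that, for every $\theta\in\Theta$, some $b\in B_t$ satisfies*

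$$\mathbf 1\big[M_i>t\|x_i\|\big]\le b_i\le\mathbf 1[M_i>0]\qquad\text{for all }i.\tag{2}$$

*Proof.* Put $c_1=a_0/s_1$ and $c_l=a_l/s_l$ for $l\ge2$, and define

$$\epsilon_l=\frac t{4P}\cdot\frac{c_l^{2/3}}{\sum_jc_j^{2/3}},\qquad P_l=\prod_{j\le l}s_j\varrho_j.$$

By (1), $\sum_l\epsilon_l=t/(4P)\le1$. Build a network $\hat\theta$ one layer at a time. Choose $\hat A_l$ by Lemma 1 with accuracy $s_l\epsilon_l/2$, taking as $u_1,\dots,u_n$ the outputs on the sample of the layers already built. The list for layer $l$ depends only on the earlier choices. Hence at most $q^N$ networks arise, where

$$N=\sum_l\frac{12c_l^2}{\epsilon_l^2}=\frac{192K^2}{t^2}.$$

Fix $i$, and let $v_l$ and $\hat v_l$ be the outputs of layer $l$ of $\theta$ and $\hat\theta$ on $x_i$. We claim that

$$\|v_l-\hat v_l\|\le(\epsilon_1+\dots+\epsilon_l)P_l\|x_i\|.$$

This holds for $l=0$. If it holds for $l-1$, then $\|\hat v_{l-1}\|\le2P_{l-1}\|x_i\|$, since $\|v_{l-1}\|\le P_{l-1}\|x_i\|$. The claim for $l$ then follows from

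$$\|v_l-\hat v_l\|\le\varrho_l\Big(s_l\|v_{l-1}-\hat v_{l-1}\|+\frac{s_l\epsilon_l}2\|\hat v_{l-1}\|\Big).$$

Thus the final outputs differ by at most $t\|x_i\|/4$, and the margins by at most $t\|x_i\|/2$. The bits $b_i=\mathbf 1[\mathcal M(\hat\theta(x_i),y_i)>t\|x_i\|/2]$ satisfy (2). ∎

A set with property (2) at $t$ has it at every larger $t$. We take $B_t$ to be the first such set in a fixed ordering by size. It then changes only finitely often, so the integrand below is measurable.

**Step (III): Averaging over Thresholds.** For $z=(x,y)$, let

$$g_\theta(z)=\phi(\mathcal M(\theta(x),y)),\qquad h_\theta(z)=\mathbf 1[\mathcal M(\theta(x),y)>0].$$

With $z_i=(x_i,y_i)$, define

$$T_\theta(S,\varsigma)=\sum_{i:\,\varsigma_i=1}g_\theta(z_i)-\sum_{i:\,\varsigma_i=-1}h_\theta(z_i),\qquad \Re(S)=\mathbb E_\varsigma\sup_{\theta\in\Theta}T_\theta(S,\varsigma).$$

(The suprema here and below are measurable, being suprema of upper semicontinuous functions over the compact set $\Theta$.)

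**Lemma 3.** *For $n\ge2$, we have $\Re(S)\le\dfrac{6\|X\|_2}\gamma\min\{\lambda K,\sqrt n\,\Lambda\}$.*

*Proof.* Let $\omega_i(t)=\frac{\|x_i\|}\gamma\mathbf 1[t\|x_i\|\le\gamma]$, so that $\|\omega(t)\|\le\|X\|_2/\gamma$ and $\int_0^\infty\omega_i(t)\,dt\le1$. Then

$$g_\theta(z_i)=\int_0^{2\Lambda}\omega_i(t)\,\mathbf 1\big[M_i>t\|x_i\|\big]\,dt,\qquad h_\theta(z_i)\ge\int_0^{2\Lambda}\omega_i(t)\,\mathbf 1[M_i>0]\,dt.$$

For the equality, substitute $u=t\|x_i\|$ in $\phi(M_i)=\frac1\gamma\int_0^\gamma\mathbf 1[M_i>u]\,du$, and note that $M_i\le2\Lambda\|x_i\|$ by (1). If $x_i=0$, both sides vanish.

Use the left half of (2) where $\varsigma_i=1$ and the right half where $\varsigma_i=-1$. For every $\theta$, this gives

$$T_\theta(S,\varsigma)\le\int_0^{2\Lambda}\max_{b\in B_t}\sum_i\varsigma_i\,\omega_i(t)\,b_i\,dt.$$

Replacing $b_i$ by $b_i-\frac12$ does not change the expected maximum, and the vectors $(\omega_i(t)(b_i-\frac12))_i$ have norm $\|\omega(t)\|/2$. By Cauchy–Schwarz and Massart's inequality, the expected maximum is at most $\frac12\|\omega(t)\|\min\{\sqrt n,\sqrt{2\ln|B_t|}\}$. Since $\sqrt{384}<20$,

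$$\Re(S)\le\frac{\|X\|_2}\gamma\int_0^{2\Lambda}\min\Big\{\frac{\sqrt n}2,\ \frac{10K\sqrt{\ln q}}t\Big\}\,dt.$$

The integral is at most $\sqrt n\,\Lambda$. Splitting it at $t=2\Lambda/\sqrt n$ shows that it is also at most $\Lambda+5\lambda K\le6\lambda K$. ∎

**Step (IV): The Distribution and the Trigger.**

**Lemma 4.** *With probability at least $1-\xi$, every $\theta\in\Theta$ satisfies*

$$\operatorname{err}(\theta,0)\le\hat R_\gamma(\theta,0)+\frac{2\,\Re(S)}n+3\sqrt{\frac{\ln(1/\xi)}{2n}}.$$

*Proof.* A positive margin implies a correct prediction, so

$$n\big(\operatorname{err}(\theta,0)-\hat R_\gamma(\theta,0)\big)\le\Phi(S):=\sup_{\theta'\in\Theta}\sum_i\big(g_{\theta'}(z_i)-\mathbb Eh_{\theta'}\big).$$

Let $S'=(z_i')$ be an independent copy of $S$. Exchanging $z_i$ and $z_i'$ whenever $\varsigma_i=-1$ preserves their joint law. Therefore

$$\mathbb E\Phi\le\mathbb E\sup_\theta\sum_i\big(g_\theta(z_i)-h_\theta(z_i')\big)=\mathbb E\sup_\theta\big[T_\theta(S,\varsigma)+T_\theta(S',-\varsigma)\big]\le2\,\mathbb E\Re.$$

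Replacing one sample point changes each of $\Phi$ and $\Re$ by at most $1$. Apply McDiarmid's inequality with $c=3$ to $\Phi-2\Re$, whose mean is at most zero, and divide by $n$. ∎

To add the trigger, write

$$A_1(x+\delta)=\tilde A_1\tilde x,\qquad \tilde A_1=A_1\begin{bmatrix}I&\delta/C_\delta\end{bmatrix},\qquad \tilde x=\begin{bmatrix}x\\C_\delta\end{bmatrix},$$

reading $\delta/C_\delta$ as $0$ if $C_\delta=0$. The matrix $[\,I\ \ \delta/C_\delta\,]$ has spectral norm at most $\sqrt2$. Hence $\|\tilde A_1\|_\sigma\le\sqrt2\,s_1$ and $\|\tilde A_1\|_{2,1}\le\sqrt2\,a_0$.

Every pair $(\theta,\delta)$ is thus an untriggered network on the inputs $\tilde x$, which do not depend on $\delta$. All these networks lie in one class, with the same row counts and with parameters $\sqrt2K$ and $\sqrt2\Lambda$. Moreover, $\|\tilde X\|_2\le\|X\|_2+\sqrt n\,C_\delta$. Lemmas 3 and 4 for this class give Theorem 2, because $2\cdot6\cdot\sqrt2<17$. ∎

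### A.2 Proof of Theorem 1

For $n=1$, the term $8/n$ makes the claim trivial. Let $n\ge2$. The definition of $a_1$ gives $K(a_1)\ge K$ and $K(a_1)\ge Pa_1/s_1\ge\sqrt n\,C_\delta\Lambda$. Since $\lambda\ge1$,

$$(\|X\|_2+\sqrt n\,C_\delta)\min\{\lambda K,\sqrt n\,\Lambda\}\le\lambda\|X\|_2K+nC_\delta\Lambda\le\lambda(\|X\|_2+\sqrt n)\,K(a_1).$$

Insert this into Theorem 2, and use $\|X\|_2\le\|X\|_p$, $q\le2W(W+n)$, and $17\le48$. ∎
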